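# A Simple $O(n^2)$ Time Algorithm for Alternating Büchi Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Henzinger proved that the winning set of a Büchi game on a graph with $n$ vertices can be computed deterministically in time $O(n^2)$. Their algorithm and its later versions search a hierarchy of $\log n$ sparse subgraphs. We give a simpler, self-contained proof of their theorem that needs no such hierarchy. We run the classical algorithm for $2n$ rounds with one change: a vertex that takes about $p$ steps to inspect, where $p$ is a power of two, is inspected only in every $p$-th round and is treated as a Büchi vertex in the other rounds. Each vertex then costs $O(n)$ time in total, and a short count shows that $2n$ rounds suffice.

## 1 Introduction

Let $(V,E)$ be a directed graph with $n$ vertices and $m$ edges, in which each vertex belongs to one of two players, and let $B\subseteq V$ be a set of *Büchi* vertices. A token travels along the edges forever, and the owner of its current vertex chooses the next edge. Player 1 wins if the token visits $B$ infinitely often. The *alternating Büchi game problem* asks for the start vertices from which player 1 can force a win. It is a basic step in the verification and synthesis of reactive systems; see [6] for applications.

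The classical algorithm [10, 14, 15] repeatedly finds a *trap*, a set without Büchi vertices in which player 2 can keep the token. It removes the trap together with its *attractor*, the vertices from which player 2 can force the token into the trap. This takes time $O(nm)$. After improvements by at most a logarithmic factor [8, 9], Chatterjee and Henzinger [5, 6] obtained the bound $O(n^2)$ by adapting the hierarchical graph decomposition of Henzinger, King and Warnow [11].

The simplest proof of this bound that we know is due to Chatterjee, Dvořák, Henzinger and Loitzenbauer [4, Section 3.2], who present it for generalized Büchi games; see also [7]. It has three components.

1. The inedges of every vertex are ordered with those from player-2 vertices first. For each $i\le\lceil\log n\rceil$, a graph $G_i$ keeps the first $2^i$ inedges of every vertex and all outedges of the vertices of outdegree at most $2^i$.
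2. Dropping edges changes the game, so two kinds of vertices are excluded from the search in $G_i$. A lemma [4, Lemma 3.4] transfers traps that avoid these vertices from $G_i$ to the full graph. It also transfers traps with small attractors in the other direction.
3. An inner loop climbs the hierarchy and restarts after every removal. Its cost is a geometric sum that is charged to the removed vertices, and the last climb is bounded separately.

**Our contribution.** We prove the $O(n^2)$ bound [5, Theorem 3.2], deterministically and for all game graphs, without these three components. Our algorithm is a single loop of $2n$ rounds. Every round looks for a trap in the current game graph itself, so no transfer between graphs is needed.

The technical point is to assign each edge leaving a player-1 vertex to its tail, and each edge leaving a player-2 vertex to its head. The traps inside a vertex set depend only on the edges assigned to that set. Every vertex therefore has its own inspection cost, and a vertex of cost about $p$ can afford to take part in every $p$-th round. The running time is then bounded vertex by vertex. The hierarchy does not allow this accounting, because there a vertex of large indegree contributes $2^i$ edges to every level $i$.

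We keep one idea from [5, 6], which is also explicit in the proof of [4, Lemma 3.4]: a trap that is expensive to find has a large attractor (our Lemma 3.2(1)). Those papers also group degrees by powers of two. Lonc and Truszczyński [13] gave a related quadratic bound for the well-founded semantics of a class of logic programs. Doing work of size $2^i$ once in $2^i$ steps is a standard device in dynamic algorithms; see [3], and [2] for a related lazy scanning of edges. Lemma 3.1 and the counter technique for attractors [1, 12] are classical, and we include the arguments for completeness.

Section 2 contains the definitions. Section 3 recalls the classical algorithm and then presents and analyzes the new one.

## 2 Definitions

**Alternating game graphs.** A *game graph* $G=((V,E),(V_1,V_2))$ is a finite directed graph, with $E\subseteq V\times V$, whose vertices are partitioned into *player-1 vertices* $V_1$ and *player-2 vertices* $V_2$. We write $\mathsf{Out}(v)$ and $\mathsf{In}(v)$ for the sets of successors and predecessors of $v$, and we require $\mathsf{Out}(v)\neq\emptyset$ for all $v$. For $D\subseteq V$, the subgraph induced by $V\setminus D$ is denoted $G-D$.

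*Plays and strategies.* A *play* is an infinite path in $G$. A *strategy* for player $\ell$ assigns to each finite path ending in $V_\ell$ a successor of its last vertex. It is *memoryless* if the choice depends only on that vertex. A play is *consistent* with the strategy if all moves from $V_\ell$ follow it.

*Objectives and winning sets.* Fix $B\subseteq V$. Player 1 wins the plays that visit $B$ infinitely often, and player 2 wins all others. The *winning set* $W_\ell$ consists of the vertices $v$ for which player $\ell$ has a strategy that wins every consistent play from $v$. The sets $W_1$ and $W_2$ are disjoint. The winning strategies constructed below are memoryless, so allowing only memoryless strategies, as in [5], gives the same sets.

Running times refer to the usual random access machine with words of $O(\log n)$ bits.

## 3 Algorithms for Büchi Games

Both algorithms in this section are built from two standard operations.

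*Closed sets and traps.* A set $S\subseteq V$ is *closed* if

- (a) every player-1 vertex of $S$ has all its successors in $S$, and
- (b) every player-2 vertex of $S$ has a successor in $S$.

In this paper a *trap* is a non-empty closed set that is disjoint from $B$.

To *prune* a set $L$, start with $S:=L$ and, as long as some vertex of $S$ violates (a) or (b), take it out of $S$. The result is closed. It contains every closed set $C\subseteq L$, because no vertex of $C$ is a violator while $C\subseteq S$. Thus pruning yields the largest closed subset of $L$, which we denote by $\mathit{Cl}(L,G)$.

*Attractors.* To compute the *attractor* $\mathit{Attr}_2(S,G)$, start with $D:=S$. As long as possible, add to $D$ a player-2 vertex with a successor in $D$, or a player-1 vertex with all its successors in $D$. At the end, every player-1 vertex outside $D$ has a successor outside $D$, and every player-2 vertex outside $D$ has all its successors outside $D$. In particular, $G-D$ is a (possibly empty) game graph. Note that $\mathit{Attr}_2(\emptyset,G)=\emptyset$.

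### 3.1 Classical algorithm for Büchi games

The classical algorithm computes $S=\mathit{Cl}(V\setminus B,G)$, removes $\mathit{Attr}_2(S,G)$ from $G$, and repeats until $S$ is empty. Its correctness proof works for any choice of traps.

LEMMA 3.1. *Let $G^1=G$. For $t=1,\dots,T$, let $S_t$ be empty or a trap of $G^t$, let $D_t=\mathit{Attr}_2(S_t,G^t)$, and let $G^{t+1}=G^t-D_t$. If $G^{T+1}$ has no trap, then its vertex set $Y$ satisfies $W_1=Y$ and $W_2=V\setminus Y$.*

*Proof. Player 1 wins from $Y$.* A player-2 vertex of $Y$ has no edge into any $D_t$, so all its successors in $G$ lie in $Y$. Since $G^{T+1}$ has no trap, pruning $Y\setminus B$ in $G^{T+1}$ takes out every vertex. Call a successor of $u\in Y\setminus B$ *good* if it lies in $Y\cap B$ or was taken out before $u$. By the pruning rule, $u$ has a good successor if $u\in V_1$, and only good successors if $u\in V_2$. Let player 1 move to a good successor from $Y\setminus B$, and to any successor in $Y$ from $Y\cap B$. Every consistent play from $Y$ stays in $Y$ and never spends more than $n$ consecutive steps outside $B$.

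*Player 2 wins from $V\setminus Y$.* Let player 2 move from $S_t$ to $S_t$, and from a vertex of $D_t\setminus S_t$ to a successor that entered $D_t$ before it. The moves of player 1 from $D_t$ along edges of $G^t$ necessarily have the same form. Any other move of player 1 from $D_t$ enters some $D_s$ with $s<t$. Along a consistent play from $V\setminus Y$, the index $t$ therefore never increases and is eventually constant. From then on the play reaches $S_t$ and stays there, so it visits $B$ only finitely often. ∎

### 3.2 New algorithm

**Notations.** For a vertex $v$ of a game graph $H$, with successors and predecessors taken in $H$, let

$$
N(v,H)=\begin{cases}(\mathsf{In}(v)\cap V_2)\cup\mathsf{Out}(v) & \text{if } v\in V_1,\\[2pt] \mathsf{In}(v)\cap V_2 & \text{if } v\in V_2.\end{cases}
$$

The *period* $p(v,H)$ is the least number in $\{1,2,4,8,\dots\}$ that is at least $|N(v,H)|$. The next lemma shows that $|N(v,H)|$ measures both the gain from finding $v$ in a trap and the cost of inspecting $v$.

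LEMMA 3.2. *Let $H$ be a game graph with at most $n$ vertices.*

1. *If $S$ is closed in $H$ and $v\in S$, then $N(v,H)\subseteq \mathit{Attr}_2(S,H)$.*
2. *Given the adjacency matrix, the lists $N(v,H)$, and a vertex set $L$, the set $\mathit{Cl}(L,H)$ can be computed in time $O\big(n+\sum_{v\in L}|N(v,H)|\big)$.*

*Proof.* 1. The player-2 predecessors of $v$ belong to the attractor. If $v\in V_1$, then its successors belong to $S$ by (a).

2. For subsets of $L$, condition (a) involves only edges $(u,v)$ with $u\in V_1\cap L$, and these have $v\in N(u,H)$. Condition (b) involves only edges $(u,v)$ with $u\in V_2\cap L$ and $v\in L$, and these have $u\in N(v,H)$. So within the stated time we can collect the set $F$ of all these edges and group them by head.

Now prune $L$, keeping a queue of violators and a counter $|\mathsf{Out}(u)\cap S|$ for each $u\in V_2\cap L$. One pass over $F$ and $L$ initializes both. When $v$ is taken out of $S$, scan the edges $(u,v)\in F$. If $u\in V_1$, enqueue $u$. If $u\in V_2$, decrement its counter and enqueue $u$ if the counter reaches zero. A vertex that has been enqueued before is not enqueued again. This takes time $O(n+|F|)$. ∎

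**The new algorithm** PERIODIC. We write $V^t$ for the vertex set of $G^t$.

> 1. $G^1:=G$.
> 2. **for** $t=1,\dots,2n$:
>    - $L_t:=\{v\in V^t\setminus B \;:\; p(v,G^t)\text{ divides }t\}$;
>    - $S_t:=\mathit{Cl}(L_t,G^t)$;
>    - $D_t:=\mathit{Attr}_2(S_t,G^t)$ and $G^{t+1}:=G^t-D_t$.
> 3. **return** $Y:=V^{2n+1}$.

Without the divisibility condition this would be the classical algorithm.

LEMMA 3.3. *The output $Y$ of* PERIODIC *satisfies $W_1=Y$ and $W_2=V\setminus Y$.*

*Proof.* Each $S_t$ is empty or a trap of $G^t$. By Lemma 3.1 it suffices to show that the final graph has no trap.

Call round $t$ *idle* if $S_t=\emptyset$. An idle round does not change the graph. Suppose that $H$ is the current graph during $r\ge0$ consecutive idle rounds, and that $S$ is a trap of $H$. Let $p$ be the largest period in $H$ of a vertex of $S$. All periods in $S$ divide $p$. If one of the $r$ round numbers $t$ were a multiple of $p$, we would have $S\subseteq L_t$ and hence $S\subseteq S_t$, so that round would not be idle. Thus $r<p$. By Lemma 3.2(1), and since the attractor of $S$ is non-empty,

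$$
r+1\;\le\;p\;\le\;2\,|\mathit{Attr}_2(S,H)|. \tag{$*$}
$$

Cut the sequence of rounds after every non-idle round. By $(*)$ with $S=S_t$, the block that ends with a non-idle round $t$ has at most $2|D_t|$ rounds. These blocks together have at most $2(n-|Y|)$ rounds, so the run ends with $r\ge 2|Y|$ idle rounds. If the final graph had a trap, $(*)$ would give $r+1\le 2|Y|$, a contradiction. ∎

**Running time analysis.** It remains to add up the cost of each vertex.

LEMMA 3.4. PERIODIC *can be implemented to run in time $O(n^2)$.*

*Proof. Closed sets.* Fix a vertex $v$. Let $t_1<t_2<\cdots$ be the rounds $t$ with $v\in L_t$, and let $t_0=0$. The set $N(v,G^t)=N(v,G)\cap V^t$ only shrinks, so the current period of $v$ divides all its earlier periods. Hence $p(v,G^{t_i})$ divides both $t_i$ and $t_{i-1}$, and

$$
|N(v,G^{t_i})|\;\le\;p(v,G^{t_i})\;\le\;t_i-t_{i-1}.
$$

The sum over $i$ is at most $2n$. Summing over $v$ gives $\sum_t\sum_{v\in L_t}|N(v,G^t)|\le 2n^2$. By Lemma 3.2(2), all the sets $S_t$ are computed in time $O(n^2)$.

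*Removals.* We store the adjacency matrix and mark the removed vertices. For each remaining vertex $v$ we store its current outdegree, and $N(v,G^t)$ as a doubly linked list with its length. An $n\times n$ table gives the position of each vertex in each list, and a table of size $n+1$ converts lengths into periods. The setup takes time $O(n^2)$. Forming $L_t$ takes time $O(n)$, and so does removing one vertex.

To compute $D_t$, copy the outdegrees into counters. For each vertex that enters $D_t$, starting with those of $S_t$, find its predecessors in $G^t$ by scanning its column of the matrix. Add the player-2 predecessors to $D_t$. Decrement the counters of the player-1 predecessors, and add those that reach zero. This takes time $O(n+n|D_t|)$. There are $2n$ rounds and the sets $D_t$ are disjoint, so the total is $O(n^2)$. ∎

Lemmas 3.3 and 3.4 together prove the theorem of Chatterjee and Henzinger.

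THEOREM 3.1. *For every game graph with $n$ vertices and every set $B$ of Büchi vertices, the deterministic algorithm* PERIODIC *computes the winning set $W_1$ of player 1 in time $O(n^2)$. Player 2 wins from all other vertices.*
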